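# The Bit Complexity of Client Sampling in Nonsmooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many bits $n$ clients must upload in total to find a $(\delta,\epsilon)$-Goldstein stationary point of the average of their Lipschitz functions on $\mathbb R^d$. Normalize the Lipschitz constant and the initial gap to one, and let $\delta,\epsilon\le1$. Uploading one sampled gradient per iteration costs $\tilde O(d\delta^{-1}\epsilon^{-3})$ bits.

We prove that every randomized interactive protocol needs $\tilde\Omega(d\delta^{-1}\epsilon^{-1}\min\{n,\epsilon^{-2}\})$ bits, even if each client knows its whole function. This bound requires $d\gtrsim(\delta\epsilon)^{-2}$ and $\epsilon^{-1}\ge\mathrm{polylog}(1/(\delta\epsilon))$, with $n$ and $1/(\delta\epsilon)$ above an absolute constant. In that range, client sampling is optimal up to logarithms once $n\ge\epsilon^{-2}$.

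This threshold is sharp up to logarithms. For $n\le\epsilon^{-2}$, we give a method with shared randomness that keeps the optimal sample complexity and uploads $\tilde O(d\sqrt n\,\delta^{-1}\epsilon^{-2}+\delta^{-1}\epsilon^{-3})$ bits. Our two bounds do not match below the threshold.

## 1 Introduction

We consider the distributed stochastic problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}[F_i(x;\xi)],$$

where client $i$ holds a Lipschitz function $f_i$ that may be neither smooth nor convex. The goal is a $(\delta,\epsilon)$-Goldstein stationary point [22].

On one machine, the online-to-nonconvex conversion of Cutkosky et al. [7] attains the optimal $O(\delta^{-1}\epsilon^{-3})$ stochastic gradient calls. Kornowski [13] showed that exact gradients do not improve this rate for zero-respecting algorithms.

Sahinoglu and Shahrampour [17] carried the conversion over to networks. Chen et al. [5] introduced client-data sampling in their method DOC²S, whose sample complexity is independent of $n$. Wan et al. [21] obtained dimension-free bounds by a reduction to decentralized online learning. These works count rounds in which real vectors are exchanged. Zhang et al. [24] study the convergence of subgradient methods with compressed messages.

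Client sampling also makes the total upload independent of $n$, because an iteration needs only one new gradient. It is natural to ask whether anything cheaper is possible. For smooth finite sums, variance reduction gives a rate of $\sqrt n\,\epsilon^{-2}$ [8]. Applying it after randomized smoothing costs an extra factor $\sqrt d$. In the other direction, the lower bounds for unrestricted protocols in [3, 12, 20] amount to about one vector per client, and do not grow polynomially with the number of descent steps.

**Table 1.** Total costs over all clients, with $L,\sigma,\Delta$ constant.

| Result | Samples | Uploaded bits |
|---|---|---|
| Client sampling [5, 21]† | $O(\delta^{-1}\epsilon^{-3})$ | $\tilde O(d\delta^{-1}\epsilon^{-3})$ |
| Theorem 1, $n\le\epsilon^{-2}$ | $O(\delta^{-1}\epsilon^{-3})$ | $\tilde O(d\sqrt n\,\delta^{-1}\epsilon^{-2}+\delta^{-1}\epsilon^{-3})$ |
| Theorem 2, in its parameter range | unrestricted | $\tilde\Omega(d\delta^{-1}\epsilon^{-1}\min\{n,\epsilon^{-2}\})$ |

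† We charge these methods one quantized vector [1] per iteration and treat their gossip steps as free.

We show that in high dimension the answer changes at $n\approx\epsilon^{-2}$. Above this point, no compression scheme or local computation improves on client sampling by more than logarithmic factors. Below it, the finite-sum rate $\sqrt n\,\epsilon^{-2}$ is attainable in bits, without smoothness and without the factor $\sqrt d$.

## 2 Preliminaries

### 2.1 Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,r)$ for the closed ball, $a_+=\max\{a,0\}$, and $\mathsf h$ for differential entropy. The letters $C,c$ denote positive absolute constants.

**Assumption 1.** Each $f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2.** The oracle $\nabla F_i(x;\xi)$ is jointly measurable. At almost every $x$, it has mean $\nabla f_i(x)$ and variance at most $\sigma^2$.

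Throughout, we put
$$R=L/\epsilon,\qquad Q=\Delta/(\delta\epsilon).$$

We use the blackboard model. Clients share randomness and post bits that everyone sees. The shared randomness and the bits posted so far determine who speaks next. The cost is the total number of posted bits. Local computation is exact and free, and the number of rounds is unrestricted.

A lower bound in this model applies to every network topology, and to a server with a free downlink. Conversely, a blackboard protocol runs on any connected network if each bit is relayed along a spanning tree.

### 2.2 Goldstein Stationary Points

**Definition 1** ([22]). Let $\partial f$ be the Clarke subdifferential. Set
$$\partial_\delta f(x)=\mathrm{conv}\bigcup_{y\in\mathbb B(x,\delta)}\partial f(y),\qquad \|\nabla f(x)\|_\delta=\min\{\|g\|:g\in\partial_\delta f(x)\}.$$
The point $x$ is $(\delta,\epsilon)$-Goldstein stationary if $\|\nabla f(x)\|_\delta\le\epsilon$.

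### 2.3 Channel Simulation

**Proposition 1** ([9, 14]). Let $P_0$ be a public distribution on $\mathbb R^d$. A client that knows a distribution $P$ can post a prefix-free message of expected length $O(1+\mathrm{KL}(P\|P_0))$. From this message and fresh shared randomness, everyone decodes the same sample, and its law is exactly $P$.

We call this operation *posting a sample of $P$*.

## 3 The Algorithm Design

Each iteration samples one client, which posts a very noisy copy of its gradient. Every $B$ iterations, all clients post their shares of a slow momentum variable. We add public noise so that the total error becomes the white noise of a Langevin step on a second, faster momentum.

The parameters are
$$T=\lceil576R^2\rceil,\quad D=\frac{\delta}{20T},\quad \eta=\frac D{L\sqrt T},\quad \theta=\frac{D^2}\eta,\quad N=T\Big\lceil\frac\Delta\theta\Big\rceil,\quad B=\lceil\sqrt{nT}\rceil,\quad b=1+\Big\lfloor\frac{\sigma^2}{L^2}\Big\rfloor,$$
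$$\lambda=1-\frac1T,\quad \mu_0=1-\frac1B,\quad \mu=\lambda\mu_0,\quad \tau^2=\frac{L^2T}{10Bd},\quad \varsigma^2=(1-\mu_0^2)\frac{D^2}d .$$

Take independent scalars $\zeta_0\sim\mathcal N(0,D^2/(10d))$ and $\zeta_1,\dots,\zeta_B\sim\mathcal N(0,\tau^2)$. Let $\Sigma\in\mathbb R^{B\times B}$ be the covariance matrix of
$$(\lambda-\mu)\Big(\lambda^{j-1}\zeta_0-\eta\sum_{l=1}^{j-1}\lambda^{j-l}\zeta_l\Big)-(\lambda+\mu)\eta\zeta_j,\qquad j\in[B].\tag{1}$$

**Algorithm 1.** Only the data, the gradients $g_t$ and the shares $m_{t,i}$ are private.

1. Draw independent $x_0\sim\mathcal N(0,TD^2I/d)$ and $m_0,u_0\sim\mathcal N(0,D^2I/d)$. Set $v_0=m_0+u_0$ and $m_{0,i}=0$.
2. For $t=1,\dots,N$:
   - If $B$ divides $t-1$, each client $i$ posts a sample of $\mathcal N(m_{t-1,i},D^2I/(10nd))$. Reset $\tilde m_{t-1}$ to the sum of these samples plus $\lambda^{t-1}m_0$. Draw $(r_t,\dots,r_{t+B-1})\sim\mathcal N(0,(\varsigma^2I_B-\Sigma)\otimes I_d)$.
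   - Draw $s_t\sim\mathrm{Exp}(1)$ and $i_t\sim\mathrm{Unif}[n]$. Set $x_t=x_{t-1}+s_tv_{t-1}$.
   - Client $i_t$ averages $b$ stochastic gradients at $x_t$ to get $g_t$. It posts a sample $\tilde g_t$ of $\mathcal N(g_t,\tau^2I)$.
   - Update
   $$\begin{aligned}m_{t,i}&=\lambda(m_{t-1,i}-\eta g_t\mathbf 1[i=i_t]),\qquad \tilde m_t=\lambda(\tilde m_{t-1}-\eta\tilde g_t),\\ v_t&=\mu v_{t-1}+(\lambda-\mu)\tilde m_{t-1}-(\lambda+\mu)\eta\tilde g_t+r_t.\end{aligned}$$
3. Draw $t_0\sim\mathrm{Unif}[N-T]$. If $x_{t_0+1},\dots,x_{t_0+T}\in\mathbb B(x_{t_0},\delta)$, output $x^{\rm out}=x_{t_0}$. Otherwise restart.

**Remark 1.** Exponential step scaling is due to Zhang and Cutkosky [23]. Sums of momenta appear in [15], and the periodic correction is related to error feedback [18]. Hegazy et al. [10] proposed using Gaussian compression error as Langevin or smoothing noise. Free energy is a classical Lyapunov function for diffusions [11]. Our contribution is to show that it controls compression error on Lipschitz functions. This works because the gradient step preserves volume however irregular the gradient is.

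## 4 The Complexity Analysis

We first analyze Algorithm 1 and then construct the hard instance. All proofs are in the appendix.

### 4.1 Analysis for the Upper Bound

Define $m_t=\lambda^tm_0+\sum_im_{t,i}$ and $u_t=v_t-m_t$.

**Lemma 1.** We have $\Sigma\preceq\varsigma^2I_B$. The iterates satisfy
$$x_t=x_{t-1}+s_t(m_{t-1}+u_{t-1}),\quad m_t=\lambda(m_{t-1}-\eta g_t),\quad u_t=\mu(u_{t-1}-\eta g_t)+\mathbf n_t.\tag{2}$$
Here the $\mathbf n_t$ are i.i.d. $\mathcal N(0,\varsigma^2I)$, independent of the initial state and of all step scales, client indices and data.

**Lemma 2.** Suppose Assumption 1 holds and $\Delta\ge L\delta$. Run (2) from the initialization of Algorithm 1, with any unbiased gradient oracle of second moment at most $3L^2$. Then
$$\frac1N\sum_{t=1}^N\mathbb E\big[\|m_t\|^2+\|u_t\|^2\big]\le10D^2 .$$

**Theorem 1.** Suppose Assumptions 1 and 2 hold, $\epsilon\le L$ and $\Delta\ge L\delta$. If $n\le R^2$, Algorithm 1 gives all clients the same point, and $\mathbb E\|\nabla f(x^{\rm out})\|_\delta\le\epsilon$. In expectation it uses
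$$O\Big(\frac{(L^2+\sigma^2)\Delta}{\delta\epsilon^3}\Big)\text{ samples}\qquad\text{and}\qquad O\Big(\frac{d\sqrt n\,L\Delta}{\delta\epsilon^2}\log\frac{2L}\epsilon+\frac{L^2\Delta}{\delta\epsilon^3}\Big)\text{ bits}.$$
For every $n$, a variant that only uploads one quantized gradient per iteration has the same accuracy and sample bounds, and uses $O(dL^2\Delta/(\delta\epsilon^3))$ expected bits.

### 4.2 Analysis for the Lower Bound

The hard function hides a path in a binary tree, and every stationary point reveals that path. Whether a node lies on the path is encoded in an average of client vectors. Encoding a search problem by local certificates follows Babichenko et al. [2].

Fix a large integer $K$ and put $J=12(1+\lfloor\log_2K\rfloor)$. We call a quantity *moderate* if it is at most $J^C$.

**The path.** Let $V$ be the set of nonempty binary strings of length at most $K$. Choose unit vectors $a_v\in\mathbb R^{d_0}$, $v\in V$, at pairwise distance at least one. A packing argument allows $d_0=O(K)$.

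For $j\in[K]$, let $p_j$ be the largest power of two dividing $j$. For $t\in\mathbb R$, define
$$\Theta_j=\min\{t,\,j,\,2j+2p_j-t\},\qquad \Omega_j=\max\{0,\Theta_1,\dots,\Theta_j\},\qquad \omega_j=\Omega_j-\Omega_{j-1},$$
$$\ell_j=\min\{(t-j+1)_+,\,3p_j+2\},\qquad \rho_j=2\max\{1,\,t-j+1\},$$
where $\Omega_0=0$. For $\mathbf p=(t,x_1,\dots,x_K)\in\mathbb R^{1+Kd_0}$ and $|v|=j$, put
$$h_v=\Big(\sum_{i\le j}\|x_i-\ell_ia_{v_{\le i}}\|^2\Big)^{1/2},\quad h_*=\Big(\sum_{i\le K}(\|x_i\|-\ell_i)_+^2\Big)^{1/2},\quad \psi_v=\min\{\omega_j,(\rho_j-20h_v)_+\}.$$
Thus $\psi_v$ describes a valley of depth $\omega_j$ attached to the node $v$. As $t$ grows, depth passes from older nodes to newer ones.

For $\pi\in\{0,1\}^K$, let $z^\pi\in\{0,1\}^V$ indicate the prefixes of $\pi$, and set
$$\Psi_\pi=|t|+(h_*-0.02)_+-2\sum_vz^\pi_v\psi_v .$$
Let $\hat\pi(\mathbf p)$ maximize $\langle x_K,a_v\rangle$ over $|v|=K$, with ties broken by a fixed rule.

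**Lemma 3.** There are functions $\phi_v(\mathbf p)\in[0,3K]$ and a coloring $r:V\to[J]$ with these properties:

- The functions $h_*,\psi_v,\phi_v$ have moderate Lipschitz constants.
- We have $\phi_v\ge\psi_v+1$ wherever $\psi_v>0$.
- At each point, at most one node of each color has $\phi_v>0$.

**Lemma 4.** There is $\delta_0>0$, with $1/\delta_0$ moderate, such that the following holds. If $\hat\pi(\mathbf p_0)\ne\pi$, some vector $u$ of moderate norm satisfies $\langle\nabla\Psi_\pi,u\rangle\le-1$ almost everywhere on $\mathbb B(\mathbf p_0,\delta_0)$.

**The encoding.** Let $M=2^{26}$, let $k=(Mw)^2$ for a positive integer $w$, and let $d_1$ be even. There are two groups of $k$ clients. For each node $v$, client $i$ holds a string $b_{v,i}\in\{0,1\}^{d_1}$. Let $X_v,Y_v$ be the two group sums, and put
$$c_v=\frac{(2X_v-k\mathbf 1,\;2Y_v-k\mathbf 1)}{\sqrt{2kd_1}}.$$
This is the average of $2k$ vectors $c_{v,i}$ of norm $\sqrt{2k}$. Namely, $c_{v,i}$ equals $\sqrt{2k/d_1}\,(2b_{v,i}-\mathbf 1)$ in the half belonging to client $i$'s group, and zero in the other half.

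Define $\mathrm{cell}(X)=\lfloor X/w\rfloor\bmod M$ coordinatewise. Fix a bijection between $\mathbb Z_M^{d_1}$ and $\mathbb F_q^2$, where $q=M^{d_1/2}$. Call $x,y\in\mathbb F_q^2$ *incident* if $x_2+y_2=x_1y_1$. Put
$$\Lambda_v=q\cdot\mathbf 1[\mathrm{cell}(X_v)\text{ and }\mathrm{cell}(Y_v)\text{ are incident}].$$

For $z\in\{0,1\}^V$, let $\mathbb P_z$ be the uniform distribution on inputs, conditioned on $\Lambda_v=q$ for every $v$ with $z_v=1$. Let $\mathcal G$ be the set of possible values of $c_v$ that have $\Lambda_v=q$ and $\|c_v\|\le2$.

Fix $r_0=2/M$ and $\nu\in(0,1)$. An input is *valid for $z$* if, for every $v$:

- $|\|c_v\|^2-1|\le\nu$;
- $c_v\in\mathcal G$ when $z_v=1$;
- $\mathrm{dist}(c_v,\mathcal G)>r_0$ when $z_v=0$.

**Lemma 5.** Put $\beta=4\ln M/k$. For every $S\subseteq V$ and every product $\mathcal R=\prod_i\mathcal R_i$ of sets of client inputs,
$$\Big|\mathbb E_0\Big[\mathbf 1_{\mathcal R}\prod_{v\in S}(\Lambda_v-1)\Big]\Big|\le2^{-d_1|S|}\,\mathbb P_0(\mathcal R)^{1-\beta}.\tag{3}$$
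If $d_1\ge CK/\nu^2$, an input drawn from $\mathbb P_z$ is valid for $z$ with probability at least $0.99$.

The exponent $\beta=O(1/k)$ is what multiplies the cost by the number of clients.

**Lemma 6.** Let $d_1\ge CK$. Suppose a randomized protocol outputs $\pi$ with probability at least $2/3$ under $\mathbb P_{z^\pi}$, for every $\pi$. Then its worst-case cost is $\Omega(kd_1K/\log K)$.

**The local functions.** Add one variable $y_r\in\mathbb R^{2d_1}$ for each color $r$. Set
$$\vartheta_r=\sum_{r(v)=r}\phi_v,\qquad Z_{r,i}=\sum_{r(v)=r}\phi_vc_{v,i},\qquad W_r=1+2\vartheta_r+\|y_r\|.$$
Let $\chi(y)=\min\{1,(2-3\,\mathrm{dist}(y,\mathcal G)/r_0)_+\}$, and define
$$\Phi=|t|+(h_*-0.02)_+-2\sum_{v:\psi_v>0}\psi_v\,\chi(y_{r(v)}/\phi_v),$$
$$G_i=\Phi+A\sum_{r=1}^J\frac{\|y_r\|^2-2\langle y_r,Z_{r,i}\rangle+\vartheta_r^2}{W_r},\qquad G=\frac1{2k}\sum_iG_i .$$
After averaging, the second term pulls $y_{r(v)}$ toward $\phi_vc_v$. There the public function $\Phi$ reads the bit $z_v$.

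**Lemma 7.** One can choose moderate $A,1/\nu,1/\delta_1,1/\epsilon_1$ so that the following holds. For all inputs, each $G_i$ is $\sqrt kJ^C$-Lipschitz. For inputs valid for $z^\pi$, we have $G(0)-\inf G\le KJ^C$, and
$$\hat\pi(\mathbf p)\ne\pi\quad\Longrightarrow\quad\|\nabla G(\mathbf p,y)\|_{\delta_1}\ge\epsilon_1 .$$

Combining these lemmas gives the lower bound.

**Theorem 2.** There is an absolute constant $C$ with the following property. Suppose
$$n\ge C,\qquad Q\ge C,\qquad R\ge\log^CQ,\qquad d\ge CQ^2 .$$
Consider any randomized protocol in which clients know their entire functions. Suppose that on every instance satisfying Assumption 1, a designated client outputs a point with $\mathbb E\|\nabla f(x^{\rm out})\|_\delta\le\epsilon$. Then on some such instance the expected number of posted bits is at least
$$\frac1{\log^CQ}\cdot\frac{d\Delta}{\delta\epsilon}\cdot\min\Big\{n,\frac{L^2}{\epsilon^2}\Big\}.$$

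**Corollary 1.** Assume the conditions of Theorem 2 and $\Delta\ge L\delta$. If $n\ge L^2/\epsilon^2$, the optimal total upload is
$$\tilde\Theta\big(dL^2\Delta\,\delta^{-1}\epsilon^{-3}\big)\text{ bits},$$
and client sampling attains it. If $n\le L^2/\epsilon^2$, Algorithm 1 reduces $dL^2\Delta\delta^{-1}\epsilon^{-3}$ by a factor $\Omega(\min\{d,R/(\sqrt n\log2R)\})$.

## 5 Conclusion

We determined, up to logarithms, the bit complexity of finding Goldstein stationary points with many clients in high dimension. We also located the number of clients at which plain client sampling becomes optimal.

For $n\ll R^2$, our bounds differ by a factor $R/\sqrt n$ up to logarithms, and we do not claim that either is tight there. The results are theoretical: the constants in the lower bound are large, and we have not bounded the running time of the encoder in Proposition 1.

## References

[1] D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.

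[2] Y. Babichenko, S. Dobzinski, N. Nisan. The communication complexity of local search. STOC, 2019.

[3] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.

[4] M. Bun, N. Voronova. Approximate degree lower bounds for oracle identification problems. TQC, 2023.

[5] C. Chen, X. Chen, W. Gao, L. Luo. Decentralized nonsmooth nonconvex optimization with client-data sampling. arXiv:2601.19381, 2026.

[6] F. Clarke. *Optimization and Nonsmooth Analysis*. SIAM, 1990.

[7] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.

[8] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[9] P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. IEEE Trans. Inf. Theory, 2010.

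[10] M. Hegazy, R. Leluc, C. T. Li, A. Dieuleveut. Compression with exact error distribution for federated learning. AISTATS, 2024.

[11] R. Jordan, D. Kinderlehrer, F. Otto. The variational formulation of the Fokker–Planck equation. SIAM J. Math. Anal., 1998.

[12] J. Korhonen, D. Alistarh. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021.

[13] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

[14] C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.

[15] J. Lucas, S. Sun, R. Zemel, R. Grosse. Aggregated momentum: Stability through passive damping. ICLR, 2019.

[16] A. Razborov. Quantum communication complexity of symmetric predicates. Izvestiya: Mathematics, 2003.

[17] E. Sahinoglu, S. Shahrampour. An online optimization perspective on first-order and zero-order decentralized nonsmooth nonconvex stochastic optimization. ICML, 2024.

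[18] F. Seide, H. Fu, J. Droppo, G. Li, D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.

[19] A. Sherstov. Making polynomials robust to noise. Theory of Computing, 2013.

[20] J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 1987.

[21] Y. Wan, L. Xue, H. Bai, T. Wei, M. Song. Dimension-free decentralized nonsmooth nonconvex stochastic optimization. arXiv:2610.05789, 2026.

[22] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML, 2020.

[23] Q. Zhang, A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. ICML, 2024.

[24] S. Zhang, N. Xiao, X. Liu. Decentralized stochastic subgradient-type methods with communication compression for nonsmooth nonconvex optimization. arXiv:2607.01755, 2026.

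## A Some Useful Lemmas

We use two standard facts. Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. Also, any null set may be omitted when forming the Clarke subdifferential [6, Theorem 2.5.1].

**Lemma 8** (after [23]). Let $f$ be Lipschitz. Let $(x,v)$ have a density and a finite first moment, and let $s\sim\mathrm{Exp}(1)$ be independent of it. Then
$$\mathbb E[f(x+sv)-f(x)]=\mathbb E\langle\nabla f(x+sv),v\rangle.$$

*Proof.* Each $x+rv$ has a density. By Fubini, both sides equal $\int_0^\infty e^{-r}\,\mathbb E\langle\nabla f(x+rv),v\rangle\,dr$. ∎

**Lemma 9** (Sherstov [19]). For every polynomial $P:\{0,1\}^V\to[-1,1]$, there is a polynomial $P'$ of degree $O(1+\deg P)$ such that $|P'(\tilde z)-P(z)|\le0.01$ whenever $z\in\{0,1\}^V$ and $\|\tilde z-z\|_\infty\le1/6$.

## B Proofs for the Upper Bound

### B.1 Proof of Lemma 1

Given everything that precedes it, the error of each posted sample has a fixed Gaussian law. Hence these errors are mutually independent. They are also independent of the initial state, the step scales, the client indices, the data and the vectors $r_t$.

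Subtracting the recursion for $m_t$ from that for $v_t$ gives (2), with
$$\mathbf n_t=(\lambda-\mu)(\tilde m_{t-1}-m_{t-1})-(\lambda+\mu)\eta(\tilde g_t-g_t)+r_t.$$
Within a block of $B$ iterations, each coordinate of $\mathbf n_t-r_t$ has the form (1). Different blocks use different errors.

Since $0\le\lambda-\mu\le1/B$, the variable $\zeta_0$ contributes at most $D^2/(10Bd)$ to the spectral norm of $\Sigma$. The matrix acting on $(\zeta_1,\dots,\zeta_B)$ has diagonal entries of size at most $2\eta$ and other entries of size at most $\eta/B$. Its norm is therefore at most $3\eta$, and it contributes at most $9\eta^2\tau^2=9D^2/(10Bd)$.

Thus $\|\Sigma\|\le D^2/(Bd)\le\varsigma^2$. Adding the $r_t$ makes the covariance exactly $\varsigma^2I$. ∎

### B.2 Proof of Lemma 2

For a random state $(x,m,u)$, define the free energy
$$\mathcal F=\mathbb Ef(x)+\frac{\mathbb E[\|m\|^2+\|u\|^2]}{2\eta}-\frac\theta d\,\mathsf h(x,m,u).$$
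We split an iteration of (2) into three steps. All second moments are finite, and each step lowers entropy by at most a finite amount, so all entropies are finite.

*Step 1.* Replace $x$ by $x+s_t(m+u)$, and then subtract $\eta g_t$ from both $m$ and $u$. For fixed $s_t$ and fixed oracle randomness, these two maps are measurable shears, so they preserve Lebesgue measure. That randomness is independent of the state, and conditioning cannot increase entropy. Hence this step does not decrease $\mathsf h$.

By Lemma 8, $\mathbb Ef$ changes by $\mathbb E\langle g_t,m+u\rangle$. The quadratic term changes by $-\mathbb E\langle g_t,m+u\rangle+\eta\mathbb E\|g_t\|^2$. So $\mathcal F$ increases by at most $3\eta L^2=3\theta/T$.

*Step 2.* Multiply $m$ and $u$ by $\lambda$. Let $Y_t$ be $\mathbb E[\|m\|^2+\|u\|^2]$ after this step. The entropy changes by $2d\ln\lambda\ge-4d/T$. The quadratic term decreases by $(\lambda^{-2}-1)Y_t/(2\eta)\ge Y_t/(\eta T)$.

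*Step 3.* Replace $u$ by $\mu_0u+\mathbf n_t$. This kernel preserves $\gamma=\mathcal N(0,D^2I/d)$. Up to terms that this step leaves unchanged, $\mathcal F$ equals
$$\frac\theta d\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(u\mid x,m)\,\big\|\,\gamma\big).$$
By data processing, $\mathcal F$ does not increase.

We have $\eta\theta=D^2$ and $\mathbb E[\|m_t\|^2+\|u_t\|^2]\le Y_t+D^2$. The three steps therefore give
$$\mathbb E[\|m_t\|^2+\|u_t\|^2]\le8D^2+\eta T(\mathcal F_{t-1}-\mathcal F_t).\tag{4}$$

It remains to bound $\mathcal F_0-\mathcal F_N$. Unrolling (2) shows that $m_t$ and $u_t$ each have root mean square norm at most $D+\sqrt3\eta LT\le3D\sqrt T$. Hence $x_N$ has root mean square norm at most $10ND\sqrt T$. The Gaussian maximum entropy bound gives $\mathsf h(x_N)-\mathsf h(x_0)\le d\ln(10N)$.

Entropy is subadditive, with equality for the initial state. The law $\gamma$ minimizes $\mathbb E\|m\|^2/(2\eta)-(\theta/d)\mathsf h(m)$, and likewise for $u$. Also $\mathbb Ef(x_0)\le f(0)+\theta$. Therefore
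$$\mathcal F_0-\mathcal F_N\le\Delta+\theta\ln(28N).$$

Put $\kappa=N/T$. Since $\Delta\ge L\delta$, we have $\kappa\ge\Delta/\theta\ge20\sqrt T$. Thus $\ln(28N)\le3\ln\kappa\le\kappa$, and $\mathcal F_0-\mathcal F_N\le2\theta\kappa$. Averaging (4) over $t$ finishes the proof. ∎

### B.3 Proof of Theorem 1

*Accuracy.* The choice of $b$ gives $\mathbb E\|g_t\|^2\le2L^2$. Consider one run. Since $N\ge20T$, Lemma 2 gives
$$\mathbb E[\|m_{t_0+j}\|^2+\|u_{t_0+j}\|^2]\le11D^2\qquad(0\le j\le T).$$
So $\mathbb E\|m_{t_0+j}\|\le4D$ and $\mathbb E\|v_{t_0+j}\|\le5D$. The path from $x_{t_0}$ to $x_{t_0+T}$ has expected length at most $5DT=\delta/4$. The run is therefore accepted with probability at least $3/4$.

Summing $\eta g_t=m_{t-1}-m_t/\lambda$ over $t_0<t\le t_0+T$ gives
$$\eta\sum_tg_t=m_{t_0}-m_{t_0+T}-\frac1{T-1}\sum_tm_t .$$
The expected norm of the right side is at most $16D$. The errors $g_t-\nabla f(x_t)$ are martingale differences, so
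$$\mathbb E\Big\|\frac1T\sum_t\nabla f(x_t)\Big\|\le\frac{16D}{\eta T}+\frac{\sqrt3L}{\sqrt T}\le\frac{18L}{\sqrt T}\le\frac{3\epsilon}4 .$$
On acceptance, this average belongs to $\partial_\delta f(x_{t_0})$. Dividing by the acceptance probability gives $\mathbb E\|\nabla f(x^{\rm out})\|_\delta\le\epsilon$.

*Cost.* The expected number of runs is at most $4/3$. Each run has $N=O(QR^2)$ iterations and uses $Nb$ samples.

For a gradient, apply Proposition 1 with $P_0=\mathcal N(0,\tau^2I)$. The expected divergence is $\mathbb E\|g_t\|^2/(2\tau^2)\le10dB/T$.

For a share, take $P_0=\mathcal N(0,TD^2I/d)$. Since $\mathbb E\|m_{t,i}\|^2\le2TD^2$, the expected divergence is at most $\frac d2\ln(10nT)+d$.

For $n\le R^2$ we have $B\le T\le N$, so the expected cost of a run is
$$N\cdot O\Big(1+\frac{dB}T+\frac{nd\log(nT)}B\Big)=O\big(QR^2+dQR\sqrt n\log2R\big).$$

*The variant.* The sampled client posts a sample of $\mathcal N(g_t,L^2I/d)$, which takes $O(d)$ expected bits. This sample is an unbiased gradient with second moment at most $3L^2$. Everyone runs (2) on it with public noise $\mathbf n_t$ and applies the same output test. The accuracy proof is unchanged. ∎

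## C Proofs for the Lower Bound

### C.1 Proof of Lemma 3

The function $\Omega_j$ equals $t_+$ for $t\le j$ and equals $j$ on $[j,j+2]$. On $[j,\infty)$ its slopes lie in $[-1,0]$. Hence $\omega_j$ is nonnegative and 1-Lipschitz, vanishes for $t\le j-1$, and satisfies
$$\omega_j(t)=\min\{1,t-j+1\}\quad\text{on }[j-1,j+1].\tag{5}$$

It also vanishes for $t\ge j+3p_j$. To see this, put $j'=j-p_j$, so that $\Theta_j\le j'$ for such $t$. This settles the case $j'=0$. Otherwise $p_{j'}\ge2p_j$, so $2j'+2p_{j'}\ge2j+2p_j$ and $\Theta_j\le\Theta_{j'}$.

Let $I_j=(j-2,j+3p_j+1)$. For $|v|=j$, define
$$\phi_v=\min\{\mathrm{dist}(t,\mathbb R\setminus I_j),\,(\rho_j+1-20h_v)_+\}.$$
Then $\phi_v\le3K$. The properties of $\omega_j$ give $\phi_v\ge\psi_v+1$ wherever $\psi_v>0$.

Color $v$ by three items: the value $p_j$, the residue $\lfloor j/(2p_j)\rfloor\bmod3$, and its last two bits, padded with zero if $j=1$. This uses at most $J$ colors.

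Distinct levels that agree in the first two items are at least $6p_j$ apart, so their intervals $I_j$ are disjoint. In particular, each $t$ lies in at most $J/4$ intervals. Since $\ell_j$ varies only within $I_j$, the functions $h_v$ and $h_*$ are $\sqrt{J+1}$-Lipschitz. The Lipschitz claims follow.

Finally, let $v\ne v'$ have the same level $j$ and the same color. They differ within their first $j-2$ bits. For $t\in I_j$, this gives
$$h_v+h_{v'}\ge\max\{\ell_{j-2},\ell_j\}\ge\rho_j/2 .$$
If both $\phi_v$ and $\phi_{v'}$ were positive, we would have $h_v+h_{v'}<(\rho_j+1)/10<\rho_j/2$, a contradiction. ∎

### C.2 Proof of Lemma 4

Take $\delta_0=cJ^{-3/2}$ with $c$ small. Write $h_j=h_{\pi_{\le j}}$ and $h_0=0$. At a given point, use the following terms.

- Level $j$ is *alive* if $\rho_j>20h_j$.
- Level $j$ is *sloped* if $0<\rho_j-20h_j<\omega_j$. The index $*$ is sloped if $h_*>0.02$.
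- The point is *calm* if no index is sloped.

As $j$ grows, $h_j$ does not decrease and $\rho_j$ does not increase. So the alive levels form a set $\{1,\dots,i\}$, where $i=i(\mathbf p)\ge0$.

At a calm point, $\Psi_\pi=|t|-2\Omega_i(t)$. Hence almost every calm point has $\nabla_x\Psi_\pi=0$ and is of one of two types. It is *forward* if $t<i$, and then $\partial_t\Psi_\pi=-1$. It is *backward* if $t>i$, and then $\partial_t\Psi_\pi\ge1$.

*The ball cannot contain both types.* Suppose it contains a forward calm point $\mathbf p$ and a backward calm point $\mathbf p'$, with time coordinates $t$ and $t'>0$.

First suppose $t'>K$. Then $K-2\delta_0<t<i(\mathbf p)\le K$. So level $K$ is alive at $\mathbf p$, and $h_K(\mathbf p)<0.1$. At $\mathbf p_0$ we then have $h_K<0.2$ and $\ell_K>0.9$. The separation of the vectors $a_v$ forces $\hat\pi(\mathbf p_0)=\pi$, contrary to the hypothesis.

Now suppose $t'\le K$, and let $j=\lceil t'\rceil$. Level $j$ is not alive at $\mathbf p'$, so $h_j(\mathbf p')\ge0.1$. Put $a=t-j+1\in(-2\delta_0,1+2\delta_0]$.

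- If $a\ge0.01$, level $j$ is alive and not sloped at $\mathbf p$. By (5), $20h_j(\mathbf p)\le\rho_j-\omega_j\le1.99$.
- If $a<0.01$, then either $j=1$, or level $j-1$ is alive and not sloped at $\mathbf p$. By (5), $h_{j-1}(\mathbf p)\le0.051$. Moreover, $\|x_j-\ell_ja_{\pi_{\le j}}\|\le h_*+2\ell_j\le0.04$.

In both cases $h_j(\mathbf p)\le0.0995$. This contradicts $|h_j(\mathbf p)-h_j(\mathbf p')|\le2\delta_0\sqrt{J+1}$.

So there is a sign $u_0\in\{-1,1\}$ with $u_0\,\partial_t\Psi_\pi\le-1$ at almost every calm point of the ball.

*The remaining points.* Let $S$ be the set of indices that are sloped somewhere in the ball. A level $j\in S$ has the time coordinate of $\mathbf p_0$ in $I_j$, so $|S|\le J$. A sloped level has $20h_j>\rho_j-\omega_j\ge1$. Hence $h_\alpha\ge0.01$ throughout the ball, for every $\alpha\in S$.

The unit vector $n_\alpha=\nabla_xh_\alpha$ is a normalized residual. Its blocks are proportional to $x_i-\ell_ia_{\pi_{\le i}}$ for $i\le\alpha$ when $\alpha$ is a level, and to $(\|x_i\|-\ell_i)_+x_i/\|x_i\|$ when $\alpha=*$. Blockwise, these vectors have nonnegative pairwise inner products. The residuals are $\sqrt{J+1}$-Lipschitz, so each $n_\alpha$ varies by at most $1/(2J)$ on the ball.

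Therefore $\bar n=\sum_{\alpha\in S}n_\alpha(\mathbf p_0)$ satisfies $\langle n_\alpha,\bar n\rangle\ge1/2$ throughout the ball, for every $\alpha\in S$.

Almost everywhere, $\nabla_x\Psi_\pi$ is the sum of $40n_j$ over the sloped levels, plus $n_*$ if $*$ is sloped. So $\langle\nabla_x\Psi_\pi,\bar n\rangle\ge1/2$ at almost every point that is not calm. By Lemma 3, $\Psi_\pi$ has a moderate Lipschitz constant $\Gamma$. The vector $u=(u_0,-2(\Gamma+1)\bar n)$ has the required property. ∎

### C.3 Proof of Lemma 5

*One coordinate.* Let $1/p=1-\beta$, and let $b_1,\dots,b_k$ be independent uniform bits. We claim that for all nonnegative functions $\varphi_i$ and all $x\in\mathbb Z_M$,
$$\mathbb E\Big[\mathbf 1\big[\mathrm{cell}(\textstyle\sum_ib_i)=x\big]\displaystyle\prod_i\varphi_i(b_i)\Big]\le\frac3M\prod_i\|\varphi_i\|_{L^p}.\tag{6}$$

Normalize so that $\mathbb E\varphi_i=1$. The left side is then a probability for independent bits with some means $q_i$. Put $\kappa_i=\mathbb E[\varphi_i\ln\varphi_i]$. Jensen's inequality gives $\|\varphi_i\|_{L^p}\ge e^{\beta\kappa_i}\ge1$. If $\sum_i\kappa_i\ge k/4$, the right side of (6) exceeds one and we are done.

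Otherwise, Pinsker's inequality $\kappa_i\ge2(q_i-1/2)^2$ shows that the sum of the bits has variance $\mathsf v\ge k/8$. Its characteristic function is at most $e^{-2\mathsf v\sin^2(s/2)}$ in modulus. Fourier inversion then bounds each atom by $\sqrt{\pi/(8\mathsf v)}\le2/\sqrt k$.

A sum of independent bits is unimodal, so the probabilities of two residue classes differ by at most the largest atom. Each residue modulo $\sqrt k=Mw$ therefore has probability at most $3/\sqrt k$. A cell consists of $w$ residues, which proves (6).

*Many coordinates.* Apply (6) to one coordinate at a time, with the others fixed. Each application replaces every $\varphi_i$ by its $L^p$ norm in that coordinate. Start from
$$\varphi_i=\mathbb P_0\big(\mathcal R_i\mid(b_{v,i})_{v\in S}\big)\in[0,1],$$
whose $L^p$ norm is at most $\mathbb P_0(\mathcal R_i)^{1-\beta}$. Writing $\mathcal R'$ for the product over the first group, we obtain
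$$\mathbb P_0\big(\mathcal R',\ (\mathrm{cell}(X_v))_{v\in S}=x\big)\le(3/M)^{d_1|S|}\,\mathbb P_0(\mathcal R')^{1-\beta}.\tag{7}$$
As a vector indexed by $x$, the left side has Euclidean norm at most $(3^{d_1}/q)^{|S|}\mathbb P_0(\mathcal R')^{1-\beta}$. The same holds for the second group.

Let $H$ be the $q^2\times q^2$ incidence matrix. An entry of $HH^\top$ is $q$ for equal rows, one for rows with different first coordinates, and zero otherwise. Its eigenvalues are thus $q^2$ on the constant vectors, and $q$ or $0$ on their orthogonal complement. Hence $qH-\mathbf 1\mathbf 1^\top$ has spectral norm $q^{3/2}$.

The expectation in (3) is the bilinear form of the $|S|$-fold tensor power of this matrix, evaluated on the two vectors above. Its absolute value is at most
$$(9^{d_1}q^{-1/2})^{|S|}\,\mathbb P_0(\mathcal R)^{1-\beta}.$$
Since $9M^{-1/4}\le1/2$, this proves (3).

*Validity.* Let $E$ be any event that depends on only one group. The vector $\mathbb P_0(E,\mathrm{cell}=x)$ has entries at most $(3/M)^{d_1}$. The same bilinear bound therefore gives
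$$|\mathbb E_0[(\Lambda_v-1)\mathbf 1_E]|\le2^{-d_1}.\tag{8}$$

Under $\mathbb P_0$, Bernstein's inequality shows that each half of $c_v$ has squared norm within $\nu/2$ of $1/2$, except with probability $2e^{-c\nu^2d_1}$. By (8), this failure probability remains $O(e^{-c\nu^2d_1})$ after conditioning on $\Lambda_v=q$.

Suppose $\mathrm{dist}(c_v,\mathcal G)\le r_0$. Then $(X_v,Y_v)$ is within Euclidean distance $w\sqrt{2d_1}$ of a pair with incident cells. The integer vectors $\lfloor\cdot/w\rfloor$ of the two pairs differ by at most $4d_1$ in $\ell_1$. There are at most $2^{8d_1}$ such differences, and $M^{3d_1/2}$ incident cell pairs. By (7), the $\mathbb P_0$-probability of this event is at most
$$(2^8\cdot9\,M^{-1/2})^{d_1}\le2^{-d_1}.$$
A union bound over the fewer than $2^{K+1}$ nodes completes the proof. ∎

### C.4 Proof of Lemma 6

We extract a low-degree polynomial from the protocol, in the spirit of Razborov [16]. We then adapt an argument of Bun and Voronova [4].

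Suppose the protocol posts at most $N_0$ bits. Fix a character $\mathsf e:\mathbb F_2^K\to\{-1,1\}$. For every $z\in\{0,1\}^V$, put $P(z)=\mathbb E_z[\mathsf e(\text{output})]$. Then $|P|\le1$ on the whole cube, and $\mathsf e(\pi)P(z^\pi)\ge1/3$ for every $\pi$. Moreover,
$$(\mathbb E_0\Lambda_v)^{|z|}P(z)=\sum_{S\subseteq V}\mathbb E_0\Big[\mathsf e(\text{output})\prod_{v\in S}(\Lambda_v-1)\Big]\prod_{v\in S}z_v .$$
By (8) and $|V|\le2^{d_1/2}$, the prefactor is within $0.01$ of one.

Once all coins are fixed, the transcripts partition the inputs into at most $2^{N_0}$ product sets. By concavity, $\sum_{\mathcal R}\mathbb P_0(\mathcal R)^{1-\beta}\le2^{\beta N_0}$. So (3) bounds the coefficient indexed by $S$ by $2^{\beta N_0-d_1|S|}$. This bound survives averaging over the coins.

Put $j_0=\lceil2\beta N_0/d_1\rceil$. The terms of degree above $j_0$ contribute at most
$$\sum_{j>j_0}2^{\beta N_0-d_1j/2}\le0.01.$$
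Discard them, divide by $1.02$, and apply Lemma 9. We obtain a polynomial $P'$ of degree $O(j_0+1)$ with
$$\mathsf e(\pi)P'(\tilde z)>0\quad\text{whenever}\quad\|\tilde z-z^\pi\|_\infty\le1/6.$$

By Hoeffding's inequality and a union bound, for each $j$ there is a multiset $U_j\subseteq\mathbb F_2^j$ of size $O(K)$ on which every nontrivial character has average at most $1/6$ in absolute value. Fix these multisets independently of $\mathsf e$. For $|v|=j$, the number
$$\tilde z_v(\pi)=\frac1{|U_j|}\sum_{u\in U_j}(-1)^{\langle u,\,v+\pi_{\le j}\rangle}$$
is within $1/6$ of $z_v^\pi$.

Thus $\pi\mapsto P'(\tilde z(\pi))$ has positive correlation with $\mathsf e$. This function is a linear combination of products of $O(j_0+1)$ characters from a fixed list of size $O(K^2)$. By orthogonality, $\mathsf e$ must be one of these products.

This holds for all $2^K$ characters, so $(CK^2)^{O(j_0+1)}\ge2^K$. Hence $j_0=\Omega(K/\log K)$ and $N_0=\Omega(kd_1K/\log K)$. ∎

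### C.5 Proof of Lemma 7

*Lipschitz constants.* The function $\chi$ is $O(1)$-Lipschitz and vanishes outside $\mathbb B(0,3)$. Each term $\psi_v\chi(y_{r(v)}/\phi_v)$ vanishes where $\phi_v<1$, and $\psi_v\le\phi_v$ everywhere. The product rule therefore gives each term a moderate Lipschitz constant. At most $J$ terms are nonzero at any point, so $\Phi$ has a moderate Lipschitz constant $\Gamma\ge1$. Set
$$r_1=r_0/30,\qquad A=4\Gamma/r_1.$$

We have $\|y_r\|\le W_r$, $\vartheta_r\le W_r$ and $\|Z_{r,i}\|\le\sqrt{2k}\,W_r$. The quotient rule now shows that $G_i$ is $\sqrt kJ^C$-Lipschitz.

*The average.* Assume the input is valid for $z^\pi$. Put
$$Z_r=\sum_{r(v)=r}\phi_vc_v,\qquad e_r=\frac{y_r-Z_r}{W_r},\qquad e=(e_r)_{r\le J}.$$
Then $\|e_r\|\le1$, and $e$ has a moderate Lipschitz constant. Since only one node per color is active,
$$G=\Phi+A\mathcal H+A\mathcal E,\qquad \mathcal H=\sum_r\frac{\|y_r-Z_r\|^2}{W_r},\qquad \mathcal E=\sum_v(1-\|c_v\|^2)\frac{\phi_v^2}{W_{r(v)}}.$$

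The function $\mathcal E$ is $\nu J^C$-Lipschitz, and $|\mathcal E|\le3KJ$. Also $\Phi\ge-2KJ$ and $\mathcal H\ge0$. At the origin $\Phi=0$, and only the two nodes of level one can have $\phi_v>0$, each with $\phi_v\le1$. So $G(0)\le2A$, and the gap bound follows.

Direct differentiation gives, almost everywhere,
$$\nabla_{y_r}\mathcal H=2e_r-\|e_r\|^2\frac{y_r}{\|y_r\|},\qquad \langle\nabla_y\mathcal H,e\rangle\ge\|e\|^2,\qquad \|\nabla\mathcal H\|\le J^C\|e\|.\tag{9}$$

*Reading the path.* Suppose $\|e\|<r_1$ and $\psi_v>0$, and let $r=r(v)$. Then $\phi_v\ge1$, so
$$\|y_r-Z_r\|\le r_1\big(5\phi_v+\|y_r-Z_r\|\big).$$
Hence $\|y_r/\phi_v-c_v\|\le10r_1=r_0/3$. Validity gives $\chi(y_r/\phi_v)=z_v^\pi$. Thus $\Phi=\Psi_\pi$ on the open set $\{\|e\|<r_1\}$.

*A common descent direction.* Fix $\mathbf w_0=(\mathbf p_0,y_0)$ with $\hat\pi(\mathbf p_0)\ne\pi$, and take $u$ from Lemma 4. For a parameter $\alpha>0$, define $U(\mathbf w)=(u,-\alpha e(\mathbf w))$. By (9), for sufficiently large moderate $\alpha$,
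$$\langle A\nabla\mathcal H,U\rangle\le AJ^C\|u\|\|e\|-A\alpha\|e\|^2\le\frac14-\frac{A\alpha}2\|e\|^2 .$$
We also require $\alpha r_1\ge\|u\|+1$. At almost every point of $\mathbb B(\mathbf w_0,\delta_0)$, one of two cases holds.

- If $\|e\|<r_1$, then $\langle\nabla\Phi,U\rangle\le-1$ by Lemma 4.
- If $\|e\|\ge r_1$, then $\langle\nabla\Phi,U\rangle\le\Gamma\|u\|+\Gamma\alpha\|e\|$, while $A\alpha\|e\|^2/2\ge2\Gamma\alpha\|e\|$.

In both cases, $\langle\nabla(\Phi+A\mathcal H),U\rangle\le-3/4$.

The field $U$ has moderate norm and moderate Lipschitz constant, and $\Phi+A\mathcal H$ has a moderate Lipschitz constant. These bounds do not depend on $\nu$ or $k$. Choose $\delta_1\le\delta_0/2$, with $1/\delta_1$ moderate, so that replacing $U(\mathbf w)$ by $U(\mathbf w_0)$ changes the inner product by at most $1/8$ on $\mathbb B(\mathbf w_0,2\delta_1)$. Then choose $\nu$, with $1/\nu$ moderate, so that $A\mathcal E$ contributes at most $1/8$.

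We obtain $\langle\nabla G,U(\mathbf w_0)\rangle\le-1/2$ almost everywhere on $\mathbb B(\mathbf w_0,2\delta_1)$. The inequality extends to every element of $\partial_{\delta_1}G(\mathbf w_0)$. Hence
$$\|\nabla G(\mathbf w_0)\|_{\delta_1}\ge\frac1{2\|U(\mathbf w_0)\|}\ge\epsilon_1,$$
with $1/\epsilon_1$ moderate. ∎

### C.6 Proof of Theorem 2

Rescale the local functions to
$$\tilde f_i(\mathbf w)=\frac{4\epsilon\delta}{\epsilon_1\delta_1}\,G_i\Big(\frac{\delta_1\mathbf w}{\delta}\Big).$$
By Lemma 7, they are $\sqrt k\,\epsilon J^C$-Lipschitz. On inputs valid for $z^\pi$, their average has initial gap at most $K\delta\epsilon J^C$. Every point whose $\delta$-Goldstein norm is below $4\epsilon$ determines $\pi$ through $\hat\pi$.

Let $C_1$ be a sufficiently large absolute constant. Take:

- $K=\lfloor Q/\log^{C_1}Q\rfloor$;
- $k$ the largest number of the form $(Mw)^2$ that is at most $\min\{n/2,\,R^2/\log^{C_1}Q\}$;
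- $d_1$ the largest even integer that is at most $d/(4J)$.

When the constant in the theorem is large enough, $k$ exists and is at least a quarter of that minimum. Also $d_1\ge CK/\nu^2$ and $1+Kd_0+2Jd_1\le d$. The functions ignore any unused coordinates.

Let $n'=2k\lfloor n/(2k)\rfloor\ge n/2$. Give each function $(n/n')\tilde f_i$ to $\lfloor n/(2k)\rfloor$ clients, and give the zero function to the rest. On inputs valid for some $z^\pi$, this instance satisfies Assumption 1. The $2k$ players can simulate any $n$-client protocol on it at the same cost.

Suppose the protocol has expected cost at most $N_0$ on every instance satisfying Assumption 1. Stop the simulation after $20N_0$ bits. Then let the designated client post the $K$-bit string decoded from its output. Wherever the protocol is undefined or has been stopped, use arbitrary default messages.

By Markov's inequality and Lemma 5, the posted string equals $\pi$ with $\mathbb P_{z^\pi}$-probability at least
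$$0.99\Big(1-\frac14-\frac1{20}\Big)>\frac23.$$
Lemma 6 gives $20N_0+K=\Omega(kd_1K/\log K)$. The additive $K$ is negligible because $d_1\ge CK$. Substituting the values of $K$, $k$ and $d_1$ proves the theorem. ∎

Corollary 1 follows by comparing Theorems 1 and 2.
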